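# The Price of Mixed Monotonicity: Order-Optimal Decomposition Functions from Nonadaptive Model Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixed-monotone interval observers bound each nonlinearity by a decomposition function. We ask how tight this function can be when it is computed deterministically from $q$ evaluations of a model on $\mathbb R^n$, given global bounds on the entries and absolute row sums of the Jacobian. For $q\ge n^5$ and evaluation points that depend only on the interval, we determine the least worst-case width inflation up to absolute constants. When only the row sums are bounded, it has order $1+\sqrt{n/\log q}$, against order $n$ for the best decomposition into Jacobian sign-stable summands. In that case, adaptively chosen points still incur inflation $\Omega((n/\log q)^{1/3})$. We also derive stability conditions for the resulting continuous-time (CT) and discrete-time (DT) observers. Only model evaluations are counted, not arithmetic operations.

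## I. Introduction

Interval observers provide guaranteed state bounds for systems with bounded uncertainty. Khajenejad and Yong [1] construct them for nonlinear CT and DT systems from mixed-monotone decomposition functions. Monotonicity makes these observers correct by construction. It also ensures that better initial information or tighter noise bounds never produce wider estimates.

The accuracy of the observer depends on the decomposition function. The tight one requires global optimization over an interval [2], [3]. Closed-form alternatives use Jacobian bounds and a few model evaluations [4], [5]. In particular, [1] splits the model into an affine part and a Jacobian sign-stable (JSS) part, and the multiple-gain design [6] uses sums of several JSS mappings. Other methods improve the estimates by splitting the intervals [7], [8].

These choices can differ greatly in high dimension. The width of the tight enclosure is controlled by $\sup_x\sum_j|J_{ij}(x)|$, whereas the JSS estimates involve $\sum_j\sup_x|J_{ij}(x)|$, which can be $n$ times larger. We ask how much of this gap can be closed by evaluating the model more often. Related questions have been studied for repairing the monotonicity of black-box functions [9], [10], but those results do not treat enclosures of Lipschitz functions. To our knowledge, the present trade-off has not been determined.

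Our results concern deterministic, time-invariant rules that access the model only through $q\ge n^5$ evaluations and global Jacobian bounds. Normalize the row-sum bound to one. Let $\theta_1\ge\dots\ge\theta_n$ measure how far the entries of a Jacobian row are from being sign-stable. We prove that the least width inflation of a nonadaptive rule is, up to absolute constants,

$$
1+\min_{0\le m\le n}\Big\{\sqrt{m/\log q}+\sum_{j>m}\theta_j\Big\}.
$$

The choice $m=0$ corresponds to the remainder form of [1], so the formula tells us when that form is order-optimal.

When only row sums are bounded, polynomially many evaluations reduce the inflation from order $n$ to order $\sqrt{n/\log n}$. This requires evaluating the model *outside* the interval, since rules that stay inside lose $\Omega(n/\log q)$. For the same class, we prove an adaptive lower bound with exponent $1/3$. Thus dimension-free inflation requires exponentially many evaluations, however they are chosen. These losses are due to monotonicity itself: a non-monotone midpoint enclosure has inflation one and needs one evaluation.

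The proofs borrow several ideas. The construction uses correlated sampling from a squared bump function, as in the work on spherical cubes [11], [12]. It also uses a maximum-plus-size correction similar to those in [13], and Lovász's interpolation [14]. The lower bounds combine nested faces from convex body chasing [15], work functions [16], and correlation arguments of the kind used for fingerprinting codes [17].

## II. Preliminaries

*Notation.* Vector inequalities are componentwise, $\mathbf 1$ is the all-ones vector, $r_+=\max(r,0)$, and $\log$ is the natural logarithm. An interval $X=[\underline x,\overline x]\subset\mathbb R^n$ has midpoint $c(X)$ and width $\omega(X)=\|\overline x-\underline x\|_\infty$. Distances and Lipschitz constants refer to $\|\cdot\|_\infty$ unless stated otherwise. The constants $K,K_1,K_2$ are absolute.

**Definition 1 (Decomposition Function).** A decomposition function of $f:\mathbb R^n\to\mathbb R$ assigns numbers $\underline f(X),\overline f(X)$ to each interval, such that

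1. $\underline f(\{x\})=\overline f(\{x\})=f(x)$;
2. $Y\subset X$ implies $\underline f(X)\le\underline f(Y)$ and $\overline f(Y)\le\overline f(X)$.

These conditions imply $f(X)\subset[\underline f(X),\overline f(X)]$. With $f_d(\overline x,\underline x)=\overline f(X)$ and $f_d(\underline x,\overline x)=\underline f(X)$, they are the DT conditions of [1, Definition 3] on ordered pairs, which are the only pairs an observer uses. As in [1], we use this type of decomposition for the nonlinear terms in both CT and DT.

**Definition 2 (Jacobian Sign-Stability).** A function is JSS if, in each variable, it is either everywhere nondecreasing or everywhere nonincreasing. Its extrema on an interval are attained at two opposite vertices determined by these signs.

**Proposition 1 (Standard Tools).**

1. (McShane) A 1-Lipschitz real function on a subset of $\mathbb R^n$ has a 1-Lipschitz extension to $\mathbb R^n$.
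2. (Hoeffding) If $\xi$ is uniform on $\{\pm1\}^n$, $a\ne0$ and $t>0$, then $\Pr(a^\top\xi\ge t)\le\exp(-t^2/(2\|a\|_2^2))$.
3. (Chernoff) If $Z$ is Poisson with mean $\mu$, then $\Pr(Z\le\mu/2)\le e^{-\mu/8}$, and $\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\mu$.

## III. Problem Formulation

***System Assumptions.*** Consider the plant

$$
x_t^+=Ax_t+\phi(x_t)+u_t+w_t,\qquad y_t=Cx_t+\psi(x_t)+v_t,
$$

where $x_t^+$ denotes $x_{t+1}$ in DT and $\dot x_t$ in CT. The input $u_t$ and output $y_t$ are known. The noises lie in known intervals with side lengths $\Delta w$ and $\Delta v$. For a fixed gain $L$, output injection gives

$$
x_t^+=Mx_t+g(x_t)+d_t, \tag{1}
$$

where $M=A-LC$, $g=\phi-L\psi$ and $d_t=u_t+w_t+L(y_t-v_t)$. The signal $d_t$ has known bounds with $\overline d_t-\underline d_t=\Delta\triangleq\Delta w+|L|\Delta v$.

**Assumption 1.** For a known $\lambda>0$, each $g_i/\lambda$ belongs to the class $\mathcal F$ of Lipschitz functions $f:\mathbb R^n\to\mathbb R$ satisfying

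$$
\underline J\le\nabla f\le\overline J,\qquad\|\nabla f\|_1\le1
$$

almost everywhere. Here $-\mathbf 1\le\underline J\le0\le\overline J\le\mathbf 1$ and $\sum_j\max(\overline J_j,-\underline J_j)\ge1$.

The conditions on $\underline J,\overline J$ are normalizations. Entries bounded away from zero can be shifted into $M$, and an unattainable row-sum bound can be lowered. Define

$$
\theta_j=\min(\overline J_j,-\underline J_j),
$$

and order the coordinates so that $\theta_1\ge\dots\ge\theta_n$. When $\theta=\mathbf 1$, the class $\mathcal F$ consists of all 1-Lipschitz functions.

**Definition 3 (Decomposition Rule).** A rule with budget $q$ provides a decomposition function for every $f\in\mathcal F$. Each endpoint is computed by a deterministic procedure that knows $\mathcal F$ and $X$ and evaluates $f$ at no more than $q$ points of $\mathbb R^n$. The rule is *nonadaptive* if these points depend only on $X$.

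**Definition 4 (Width Inflation).** The inflation of a rule is

$$
\kappa=\sup_{f\in\mathcal F}\ \sup_{\omega(X)>0}\frac{\overline f(X)-\underline f(X)}{\omega(X)}.
$$

The class $\mathcal F$ contains a linear function $a^\top x$ with $\|a\|_1=1$, so $\kappa\ge1$. The tight decomposition function has $\kappa=1$. So does the enclosure $f(c(X))\pm\omega(X)/2$, which in general violates condition 2 of Definition 1.

**Assumption 2.** The dimension and budget satisfy $n\ge2$ and $q\ge n^5$.

**Problem 1.** Under Assumptions 1 and 2, find the least inflation of a rule with budget $q$, and the resulting conditions for input-to-state stability (ISS) of the interval observer.

Both assumptions hold throughout the rest of the paper. We write

$$
\Psi=\min_{0\le m\le n}\Big\{\sqrt{m/\log q}+\sum_{j>m}\theta_j\Big\}. \tag{2}
$$

## IV. Proposed Decomposition Functions and Observer

### A. Limits of Existing Constructions

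Choose $H_j\in\{\underline J_j,\overline J_j\}$ with $|H_j|=\theta_j$. Then $\mu(x)=f(x)-H^\top x$ is JSS. The remainder form of [1] adds the exact ranges of $\mu$ and $H^\top x$. We first show that further JSS summands cannot improve its order, even if they are chosen with full knowledge of $f$.

**Proposition 2 (Sums of JSS Functions).** The remainder form has inflation at most $1+2\|\theta\|_1$. Conversely, there is an $f\in\mathcal F$ such that every finite splitting $f=\sum_k\mu_k$ into JSS functions satisfies

$$
\sup_{\omega(X)=1}\ \sum_k\Big(\max_X\mu_k-\min_X\mu_k\Big)\ge\|\theta\|_1/4 .
$$

*Proof.* The ranges of $f$ and $H^\top x$ have lengths at most $\omega(X)$ and $\|\theta\|_1\omega(X)$. This gives the first claim.

For the second, let $G_i=\{j:2^{-i}\le\theta_j<2^{1-i}\}$ for $i\ge0$. Let $D_i\subset\mathbb Z^{G_i}$ consist of the points with even coordinate sum, and put

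$$
f(x)=\sum_{i:\,G_i\ne\emptyset}2^{-i-1}\operatorname{dist}(x_{G_i},D_i).
$$

Then $f\in\mathcal F$, and $f$ changes by at least $\theta_j/4$ in absolute value across every lattice edge in direction $j$.

On a cube $a+[0,1]^n$, the range length of $\mu_k$ is the sum of its absolute increments along an edge path between its extreme vertices. This path has one edge in each direction, and its position within the cube can be chosen independently of $a$.

Let $a$ range over $\{0,\dots,R-1\}^n$. For every $k$, the paths cover all $R(R-1)^{n-1}$ edges of each direction that meet the interior of $[0,R]^n$. Sum over $k$ and apply the triangle inequality on each edge. The average total width is at least $(1-1/R)^{n-1}\|\theta\|_1/4$. Now let $R\to\infty$. ∎

All remaining lower bounds use the following observation.

**Lemma 1 (Gluing).** Let $Y\subset X$ and $f,h\in\mathcal F$. Suppose some $\tilde f\in\mathcal F$ agrees with $f$ at the points evaluated for $\overline f(X)$, and with $h$ at those evaluated for $\overline h(Y)$. Then $\overline f(X)\ge\overline h(Y)$.

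*Proof.* By determinism, the rule returns these same two numbers for $\tilde f$ on $X$ and $Y$. Apply condition 2 of Definition 1 to $\tilde f$. ∎

**Proposition 3 (Evaluations Inside the Interval).** Let $\theta=\mathbf 1$ and $m=\lceil\log_2(q+1)\rceil$. A rule with budget $q$ that evaluates only at points of $X$, adaptively or not, has $\kappa\ge\lfloor n/m\rfloor$.

*Proof.* Let $X_0=[-1,1]^n$ and $f_k\equiv k$. Given a face $X_k$ with at least $m$ free coordinates, let $S_k$ be the set of points evaluated for $\overline{f_k}(X_k)$. Since $2^m>q$, some sign pattern on $m$ free coordinates is strictly matched by no point of $S_k$. Fixing these coordinates to that pattern gives a face $X_{k+1}$ at distance at least one from $S_k$.

Lemma 1, with $\tilde f=k+\min\{1,\operatorname{dist}(\cdot,S_k)\}$, gives $\overline{f_k}(X_k)\ge\overline{f_{k+1}}(X_{k+1})$. Hence $\overline{f_0}(X_0)\ge\lfloor n/m\rfloor$. The lower endpoint is treated symmetrically, and $\omega(X_0)=2$. ∎

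### B. Decomposition Function Design

We replace the value of $f$ at each lattice point by a sample average over a larger neighborhood. The samples of nearby lattice points overlap so much that one set of evaluations nearly determines all their averages.

**Lemma 2 (Overlapping Samples).** Let $m\ge2$ and $s\ge1$ be integers. There are finite sets $\mathcal P(x),\mathcal S(x)$, indexed by $x\in\mathbb Z^m$, of marked points $(z,t)\in\mathbb Z^m\times(0,\infty)$ such that:

- (a) $\mathcal P(x)$ is nonempty, and its points satisfy $\|z-x\|_\infty\le s$;
- (b) $|\mathcal P(x)\setminus\mathcal S(a)|\le|\mathcal P(x)|/m$ whenever $\|x-a\|_\infty\le6$;
- (c) $|\mathcal S(a)|\le K_1m^3\log(2s)\,e^{K_1m/s^2}$.

*Proof.* On $\mathbb Z$, set $\tau(k)=(s-|k|)_+/Z$, where $Z^2=s(2s^2+1)/3$. Then $\sum_k\tau(k)^2=1$. Put

$$
W=\{-s-5,\dots,s+5\},\quad R=|W|,\quad\delta=6/Z,\quad\zeta=R\delta^2\le702/s^2 .
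$$

Let $\bar\nu=\tau^2+\delta^2$ on $W$ and $\bar\nu=0$ elsewhere, so that $\bar\nu$ has mass $1+\zeta$. For an integer $|d|\le6$, the distribution $\nu_d(k)=\tau(k-d)^2$ is supported in $W$. Since $|\tau(k-d)-\tau(k)|\le\delta$, on $W$ we have

$$
(\nu_d-\bar\nu)^2\le(2\tau\delta+\delta^2)^2\le5\delta^2\bar\nu .
$$

It follows that

$$
\sum_W\frac{\nu_d^2}{\bar\nu}=\sum_W\frac{(\nu_d-\bar\nu)^2}{\bar\nu}+1-\zeta\le1+4\zeta .
$$

Define $P(z)=\prod_j\nu_0(z_j)$, $Q(z)=\prod_j\bar\nu(z_j)$ and $\Gamma=12m\,e^{4m\zeta}$. For $d\in\mathbb Z^m$ with $\|d\|_\infty\le6$,

$$
\sum_z\big(P(z-d)-\Gamma Q(z)\big)_+\le\sum_{z\in W^m}\frac{P(z-d)^2}{\Gamma Q(z)}\le\frac1{12m}. \tag{3}
$$

Take a unit-intensity Poisson process on $W^m\times(0,\infty)$ and extend it $R$-periodically in each coordinate of $z$. With $\sigma=16m^2\log(13R)$, select the following points of the process:

$$
\mathcal P(x)=\{(z,t):t\le\sigma P(z-x)\},\qquad
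\mathcal S(a)=\{(z,t):t\le\sigma\Gamma Q(z-a)\}.
$$

If $\|x-a\|_\infty\le6$, both sets lie over the single period $a+W^m$. Thus $|\mathcal P(x)|$, $|\mathcal P(x)\setminus\mathcal S(a)|$ and $|\mathcal S(a)|$ are Poisson. Their means are $\sigma$, at most $\sigma/(12m)$ by (3), and at most $\sigma\Gamma e^{m\zeta}$, respectively. By Proposition 1, each of

$$
|\mathcal P(x)|\ge\frac\sigma2,\qquad|\mathcal P(x)\setminus\mathcal S(a)|\le\frac\sigma{2m},\qquad|\mathcal S(a)|\le6\sigma\Gamma e^{m\zeta}
$$

fails with probability at most $e^{-\sigma/(8m)}=(13R)^{-2m}$. There are $(13R)^m$ pairs $(x,a)$ modulo the period, so some realization satisfies all these inequalities. They imply (a)–(c). ∎

The sets in Lemma 2 are fixed once and do not depend on $f$. We next turn them into an exactly monotone bound at every scale.

**Lemma 3 (Monotone Upper Bound).** Let $1\le m\le n$. For 1-Lipschitz $f$ on $\mathbb R^m$, one can compute from at most $q$ nonadaptive evaluations a number $U_f(X)$ such that:

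- (a) $0\le U_f(X)-f(c(X))\le K_2\big(1+\sqrt{m/\log q}\big)\omega(X)$;
- (b) $U_f(X)$ is nondecreasing in $X$ and in $f$, and $U_{f+r}=U_f+r$ for constants $r$;
- (c) $U_f$ is Lipschitz in the endpoints of $X$, uniformly in $f$.

*Proof.* For $m$ below any fixed absolute constant, $U_f(X)=f(c(X))+\frac12\|\overline x-\underline x\|_1$ suffices. For larger $m$, apply Lemma 2 with

$$
s=\big\lceil\sqrt{10K_1m/\log q}\,\big\rceil,
$$

and put $\beta=31s$.

*Step 1: Integer intervals.* Let $\hat f(x)$ be the average of $f(z)$ over $\mathcal P(x)$. For $\|x-a\|_\infty\le6$, let $\hat f_a(x)$ be the average over $\mathcal P(x)\cap\mathcal S(a)$. All averaged values lie within $s$ of $f(x)$, and at most a fraction $1/m$ is omitted. Hence

$$
|\hat f_a(x)-\hat f(x)|\le2s/m. \tag{4}
$$

For $Y=[a,b]$ with integer endpoints and $\omega(Y)\le6$, define

$$
V(Y)=\max_{x\in Y\cap\mathbb Z^m}\hat f_a(x)+\frac{4s}m\|b-a\|_1 .
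$$

This uses only evaluations on $\mathcal S(a)$. If $Y$ is strictly enlarged, the first term decreases by at most $4s/m$, by (4), while the second increases by at least $4s/m$. So $V$ is nondecreasing. Moreover,

$$
|V(Y)-f(y)|\le s+6+24s\le\beta\qquad\text{for all }y\in Y. \tag{5}
$$

*Step 2: Real intervals.* For $\omega(X)\le2$, set

$$
X^\eta=\big[\lfloor\underline x-\eta\mathbf 1\rfloor,\lceil\overline x+\eta\mathbf 1\rceil\big],\qquad
V_1(X)=\int_0^1V(X^\eta)\,d\eta .
$$

Each $X^\eta$ contains $X$ and has width at most six. Thus $V_1$ is nondecreasing and lies within $\beta$ of $f(c(X))$. The lower corner of $X^\eta$ takes at most $m+1$ values, so at most $m+1$ sets $\mathcal S(a)$ are evaluated.

Moving one endpoint coordinate by $h$ changes $X^\eta$ on a set of $\eta$ of measure at most $h$. By (5), it changes $V_1$ by at most $2\beta h$.

*Step 3: All scales.* For $\rho=2^k$, $k\in\mathbb Z$, apply Step 2 to the function $f(\rho\,\cdot)/\rho$ and the interval $X/\rho$, and multiply the result by $\rho$. This defines $V_\rho(X)$ for $\omega(X)\le2\rho$. The function $U_\rho=V_\rho+3\beta\rho$ satisfies

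$$
2\beta\rho\le U_\rho(X)-f(c(X))\le4\beta\rho .
$$

In particular, $0\le U_{2\rho}-U_\rho\le6\beta\rho$. For $\rho\le\omega=\omega(X)\le2\rho$, define

$$
U_f(X)=(2-\omega/\rho)\,U_\rho(X)+(\omega/\rho-1)\,U_{2\rho}(X),
$$

and set $U_f(\{x\})=f(x)$. The formulas agree at dyadic widths, and

$$
2\beta\omega\le U_f(X)-f(c(X))\le4\beta\omega. \tag{6}
$$

This proves (a).

Within one dyadic range, enlarging $X$ does not decrease $U_\rho$ or $U_{2\rho}$, and it moves weight toward the larger of the two. Nested intervals in different ranges are compared through intermediate intervals of dyadic widths. Singletons are covered by (6). Hence $U_f$ is nondecreasing in $X$. The rest of (b) holds because $f$ enters only through averages and maxima.

The Lipschitz bounds on the dyadic ranges do not depend on $\rho$ or $f$, and (6) gives continuity at width zero. This proves (c).

Finally, the number of evaluations is at most

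$$
2(m+1)K_1m^3\log(2s)\,q^{1/10}.
$$

Since $s=O(\sqrt m)$ and $q\ge m^5$, this is at most $q$ once $m$ exceeds an absolute constant. ∎

We now use this construction on the least sign-stable coordinates and the remainder form on the others.

**Theorem 1 (Proposed Rule).** There is a nonadaptive rule with budget $q$ and inflation $\kappa\le K(1+\Psi)$. Its decomposition functions are Lipschitz in the interval endpoints.

*Proof.* Let $m$ attain the minimum in (2). If $m=0$, use the remainder form. Otherwise write $x=(x',x'')$ and $X=X'\times X''$, with $x'\in\mathbb R^m$. Set

$$
\ell(x'')=\sum_{j>m}H_jx_j,\qquad\mu=f-\ell .
$$

The function $\mu$ is 1-Lipschitz in $x'$ and JSS in $x''$, with known signs. Let $v^+$ and $v^-$ be the corresponding maximizing and minimizing vertices of $X''$. Define

$$
\overline f(X)=U_{\mu(\cdot,v^+)}(X')+\max_{X''}\ell,\qquad
\underline f(X)=-U_{-\mu(\cdot,v^-)}(X')+\min_{X''}\ell .
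$$

By Lemma 3(a), these are exact on singletons. Enlarging $X''$ can only raise $\mu(\cdot,v^+)$ and lower $\mu(\cdot,v^-)$, so Lemma 3(b) gives monotonicity. Lemma 3(b) also implies $|U_h-U_{h'}|\le\sup|h-h'|$, which together with (c) gives Lipschitz continuity. Finally, Lemma 3(a) yields

$$
\kappa\le2K_2\big(1+\sqrt{m/\log q}\big)+1+2\sum_{j>m}\theta_j .
$$

∎

### C. Optimality of the Design

We show that a rule must return a wide enclosure even for $f_0\equiv0$, because its answer must stay consistent with its answers on all subintervals.

Let $R=8n^2$. Draw $c$ uniformly from $\{2,4,\dots,2R\}^n$, draw $\xi$ independently and uniformly from $\{\pm1\}^n$, and put $b=c+\xi$. Let $X_0=c+[-1,1]^n$. For a fixed index set $E$, let $X(E)$ be the face of $X_0$ on which $x_j=b_j$ for all $j\in E$.

If $b_j\notin\{1,2R+1\}$, both values of $\xi_j$ are equally likely given $b_j$. This gives the following property.

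> **(H)** Conditional on $X(E)$, the vector $\xi$ is uniform on $\{\pm1\}^n$, provided $b_j\notin\{1,2R+1\}$ for all $j\in E$.

The event that some $b_j$ belongs to $\{1,2R+1\}$ has probability at most $n/R=1/(8n)$. Each of the next two proofs discards this event once and applies (H) outside it.

**Lemma 4 (Nonadaptive Rules).** For every nonadaptive rule with budget $q$, with probability at least $1-1/(4n)$,

$$
\overline{f_0}(X_0)\ge\Psi/16-1/2 .
$$

*Proof.* Define a seminorm by

$$
\|d\|_\theta=\max_{|a|\le\theta,\ \|a\|_1\le1}a^\top d
=\min_{r\ge0}\Big\{r+\sum_j\theta_j(|d_j|-r)_+\Big\}. \tag{7}
$$

The equality is linear programming duality. Every function that is 1-Lipschitz for this seminorm belongs to $\mathcal F$.

*Step 1: The enclosure bounds a path length.* Let $X_k=X(\{1,\dots,k\})$, so that $X_n=\{b\}$. For $0\le k<n$, let $S_k$ be the evaluation set for the upper endpoint on $X_k$, which we may take to be nonempty. Put $S_{-1}=\{c\}$ and $S_n=\{b\}$. For $0\le k<n$, define

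$$
f_{k+1}(x)=\min_{p\in S_k}\{f_k(p)+\|x-p\|_\theta\}.
$$

Each $f_{k+1}$ is 1-Lipschitz for $\|\cdot\|_\theta$ and agrees with $f_k$ on $S_k$. Lemma 1 gives $\overline{f_k}(X_k)\ge\overline{f_{k+1}}(X_{k+1})$. Unfolding the minima, we obtain points $p_k\in S_k$ with

$$
\overline{f_0}(X_0)\ge f_n(b)=\sum_{k=1}^n\|p_k-p_{k-1}\|_\theta\triangleq\Lambda. \tag{8}
$$

*Step 2: Choice of weights.* There is a vector $\pi$ such that

$$
0\le\pi\le\theta,\qquad\|\pi\|_2^2\le1/\log q,\qquad\|\pi\|_1\ge\Psi/2 .
$$

If $\|\theta\|_2^2\le1/\log q$, take $\pi=\theta$. Otherwise take $\pi_j=\min(\theta_j,\eta)$, with $\eta$ chosen so that $\|\pi\|_2^2=1/\log q$. Let $m$ count the indices with $\theta_j\ge\eta$. Then $\|\pi\|_1\ge\sum_{j>m}\theta_j$, and

$$
\|\pi\|_1^2\ge(m\eta)\big(\|\pi\|_2^2/\eta\big)=m/\log q .
$$

Together these give $\Psi\le2\|\pi\|_1$.

*Step 3: Every path is long.* Fix $0\le k\le n$ and consider $d=p'-p$, where $p\in S_{k-1}$ and $p'\in S_k$. For $k\ge1$, the set of these differences is determined by $X_{k-1}$ and $\xi_k$. By (H), the other signs remain independent and uniform. For $k=0$, the set is determined by $X_0$, and all signs remain uniform.

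Let $r$ attain the minimum in (7), and let $d'$ be $d$ clipped coordinatewise to $[-r,r]$. Split $\sum_j\pi_j\xi_jd_j$ into three parts:

- The vector $d-d'$ contributes at most $\|d\|_\theta-r$.
- Coordinate $k$ of $d'$, if $k\ge1$, contributes at most $r$.
- By Hoeffding's inequality, the other coordinates of $d'$ contribute at most $\sqrt8\,r$, except with probability $q^{-4}$.

Since $r\le\|d\|_\theta$, we conclude that

$$
\sum_j\pi_j\xi_j(p'_j-p_j)\le4\|p'-p\|_\theta \tag{9}
$$

for all consecutive pairs simultaneously, except with probability at most $(n+1)q^{-2}+1/(8n)\le1/(4n)$.

Sum (9) along $c,p_0,\dots,p_n=b$. The left side telescopes to $\|\pi\|_1$, because $b-c=\xi$. Also $\|p_0-c\|_\theta\le\Lambda+1$. Therefore $\|\pi\|_1\le4(2\Lambda+1)$, and (8) proves the claim. ∎

An adaptive rule might recover $\xi$ by exploring the functions used above. The next proof therefore uses test functions that reveal nothing about $\xi$ beyond the current interval.

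**Lemma 5 (Adaptive Rules).** Let $\theta=\mathbf 1$ and $r=\lfloor(n/\log q)^{1/3}/20\rfloor$. Every rule with budget $q$ satisfies $\overline{f_0}(X_0)\ge r/4$ with probability at least $1-1/(4n)$.

*Proof.* The claim is immediate for $r=0$. Otherwise fix disjoint index sets $E_1,\dots,E_r$ of size $m=\lfloor n/r\rfloor$, and let $X_k=X(E_1\cup\dots\cup E_k)$. Independently draw uniformly random subsets $I_k\subset E_k$. With an empty maximum equal to zero, define

$$
h_k(x)=\frac k4-\frac12\max_{j\in I_1\cup\dots\cup I_k}|x_j-b_j|,\qquad f_k=\max(h_0,\dots,h_k).
$$

Each $f_k$ is $\frac12$-Lipschitz. Moreover, $0\le f_{k-1}\le f_k\le f_{k-1}+\frac14$ and $f_r(b)=r/4$. Let $S_k$ be the set of points evaluated for $\overline{f_k}(X_k)$. It is determined by $X_k$ and $I_1,\dots,I_k$.

Call $(p,p')\in S_{k-1}\times S_k$ a *conflict* if

$$
|f_k(p')-f_{k-1}(p)|>\|p'-p\|_\infty .
$$

If there is no conflict for any $k$, McShane's extension and Lemma 1 give

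$$
\overline{f_0}(X_0)\ge\overline{f_r}(X_r)\ge f_r(b)=r/4 .
$$

It remains to bound the probability of a conflict. Since $f_k$ is $\frac12$-Lipschitz, a conflict implies

$$
\tfrac12\|p'-p\|_\infty<f_k(p)-f_{k-1}(p)\le\tfrac14 .
$$

Thus $\|p'-p\|_\infty<\frac12$ and $h_k(p)>0$. Call $j\in E_k$ *close* if $|p_j-c_j|\le2r$. The inequality $h_k(p)>0$ forces every $j\in I_k$ to be close. Now $I_k$ is independent of $(S_{k-1},c)$. For a point $p$ with fewer than $m/2$ close indices, this event therefore has probability at most $2^{-m/2}$.

Suppose instead that at least $m/2$ indices are close. Let $\chi$ denote clipping to $[-3r,3r]$. The difference

$$
(b_j-p'_j)-(c_j-p_j)=\xi_j-(p'_j-p_j)
$$

has sign $\xi_j$ and magnitude at least $\frac12$. Hence $\xi_j[\chi(b_j-p'_j)-\chi(c_j-p_j)]$ is nonnegative for every $j$, and at least $\frac12$ for close $j$. It follows that

$$
\sum_{j\in E_k}\xi_j\chi(b_j-p'_j)\ge\frac m8
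\qquad\text{or}\qquad
-\sum_{j\in E_k}\xi_j\chi(c_j-p_j)\ge\frac m8 .
$$

Given the sets $I_i$, the coefficients of the first sum are determined by $X_k$, and those of the second by $X_{k-1}$. By (H) and Hoeffding's inequality, each event has probability at most $e^{-m/(1152r^2)}$ for each evaluation point.

Since $m\ge n/(2r)$, our choice of $r$ makes this bound, and also $2^{-m/2}$, at most $q^{-3}$. The total failure probability is at most $3rq^{-2}+1/(8n)\le1/(4n)$. ∎

**Theorem 2 (Lower Bounds).** A rule with budget $q$ has inflation at least $\kappa_0$, where

1. $\kappa_0=(1+\Psi)/25$ if the rule is nonadaptive;
2. $\kappa_0=(n/\log q)^{1/3}/100$ if $\theta=\mathbf 1$, with adaptivity allowed.

Moreover, given any $n$ rules of the same type, there are one $f\in\mathcal F$ and one cube of width two on which all $n$ enclosures contain $[-\kappa_0,\kappa_0]$.

*Proof.* It suffices to prove the last statement. If $\kappa_0\le1$, use the cube $[-1,1]^n$ and a linear function $a^\top x$ in $\mathcal F$ with $\|a\|_1=1$.

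Suppose $\kappa_0>1$. In case 1, $\Psi>24$, so $\Psi/16-1/2\ge\kappa_0$. In case 2, $r\ge5$, so $r/4\ge(r+1)/5\ge\kappa_0$. Lemmas 4 and 5 use only a subclass of $\mathcal F$ that is closed under negation, so they also apply to lower endpoints with signs reversed. A union bound over the $2n$ endpoints shows that $f_0$ and $X_0$ work with probability at least $1/2$. ∎

Theorems 1 and 2 show that **the least inflation of a nonadaptive rule is $\Theta(1+\Psi)$.**

### D. Observer Correctness and ISS

Apply a rule to each $g_i/\lambda$ and multiply the result by $\lambda$. With $X_t=[\underline x_t,\overline x_t]$, the embedding system for (1) is

$$
\begin{aligned}
\overline x_t^+&=M^\uparrow\overline x_t-M^\downarrow\underline x_t+\overline g(X_t)+\overline d_t,\\
\underline x_t^+&=M^\uparrow\underline x_t-M^\downarrow\overline x_t+\underline g(X_t)+\underline d_t .
\end{aligned} \tag{10}
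$$

As in [1], $M^\downarrow_{ij}=(-M_{ij})_+$, except that its diagonal is zero in CT, and $M^\uparrow=M+M^\downarrow$. In CT, we require the decomposition functions to be Lipschitz, as those of Theorem 1 are. Define the framer error $\varepsilon_t=\overline x_t-\underline x_t$ and the margin

$$
\alpha=\begin{cases}
1-\max_i\sum_j|M_{ij}|&\text{(DT)},\\
-\max_i\big(M_{ii}+\sum_{j\ne i}|M_{ij}|\big)&\text{(CT)}.
\end{cases}
$$

**Theorem 3 (ISS Threshold).**

(i) If $x_0\in X_0$, then (10) is a correct framer. If all its rules have inflation at most $\kappa$ and $\gamma\triangleq\alpha-\lambda\kappa>0$, then

$$
\|\varepsilon_t\|_\infty\le e^{-\gamma t}\|\varepsilon_0\|_\infty+\|\Delta\|_\infty/\gamma .
$$

In particular, the rule of Theorem 1 gives an ISS observer whenever $\lambda<\alpha/(K(1+\Psi))$.

(ii) Let $M=0$ in DT or $M=-I$ in CT, so that $\alpha=1$. Fix rules of one of the types in Theorem 2, and suppose $\lambda\ge1/\kappa_0$. Then there are a $g$ satisfying Assumption 1, an initial interval and an exactly known constant $d_t$ for which $\varepsilon_t\ge\varepsilon_0>0$ at all times. The framer is therefore not ISS.

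*Proof.* (i) Correctness is the framer property of embedding systems [1, Proposition 3]. Subtracting the two equations in (10) gives

$$
\varepsilon_t^+\le(M^\uparrow+M^\downarrow)\varepsilon_t+\lambda\kappa\|\varepsilon_t\|_\infty\mathbf 1+\Delta .
$$

Put $e_t=\|\varepsilon_t\|_\infty$. In DT, $e_{t+1}\le(1-\gamma)e_t+\|\Delta\|_\infty$. In CT, considering a largest component gives $\dot e_t\le-\gamma e_t+\|\Delta\|_\infty$ almost everywhere. Both inequalities imply the stated bound.

(ii) Take $f$ and $X_0=c+[-1,1]^n$ from Theorem 2, and set $g_i=\lambda f$ and $d_t\equiv c$. By monotonicity, every $X\supset X_0$ satisfies $\overline g(X)\ge\mathbf 1$ and $\underline g(X)\le-\mathbf 1$. In DT, induction gives $X_t\supset X_0$.

In CT, if $X\supset X_0$ and $\overline x_i=c_i+1$, then $\dot{\overline x}_i=-1+\overline g_i(X)\ge0$. The lower endpoints behave symmetrically. Since the vector field is Lipschitz, the set of intervals containing $X_0$ is forward invariant. ∎

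For the linear parts in (ii), the largest $\lambda$ that nonadaptive rules can tolerate over the whole class is thus of order $1/(1+\Psi)$.

## V. Illustrative Examples

### A. Row-Sum Bounds Only

Suppose a simulator implements a coupling that is known only to be $\lambda$-Lipschitz, so that $\theta=\mathbf 1$. Our results give the following comparison.

| Decomposition | Worst-case inflation |
|---|---|
| Best sum of JSS functions | $\Theta(n)$ |
| $q$ evaluations inside the interval | $\Omega(n/\log q)$ |
| Best nonadaptive rule with budget $q$ | $\Theta(1+\sqrt{n/\log q})$ |
| Any rule with budget $q$ | $\Omega((n/\log q)^{1/3})$ |
| Tight decomposition function | $1$ |

With $q=n^5$ and $\alpha=1$, the coupling strength certified by Theorem 3 increases from order $1/n$ for the remainder form to order $\sqrt{(\log n)/n}$. Bounded inflation is attained with $q=e^{O(n)}$ and requires $q=e^{\Omega(n)}$.

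### B. Weak Individual Couplings

Suppose $\theta_j=\vartheta\ge1/n$ for all $j$. The expression in (2) is concave in $m$, so

$$
\Psi=\min\big\{n\vartheta,\sqrt{n/\log q}\big\}.
$$

For $\vartheta=n^{-2/3}$, the remainder form has inflation of order $n^{1/3}$, using one evaluation per endpoint. For large $n$, no nonadaptive rule with $q\le\exp(n^{1/3})$ improves this order. In this regime, the construction of [1] is order-optimal even against superpolynomial nonadaptive budgets.

## VI. Conclusion and Future Work

For $q\ge n^5$, we determined up to absolute constants the least inflation of a decomposition function computed from $q$ nonadaptive evaluations under entrywise and row-sum Jacobian bounds. The result identifies when JSS decompositions are order-optimal, and it provides an order-optimal replacement in the remaining cases.

Three questions remain open. For adaptive rules with row-sum bounds and polynomial budgets, the exponent of $n$ lies between $1/3$ and $1/2$. The trade-off for $q<n^5$ is not determined here. Finally, our sample sets come from an existence argument with large constants, and a direct implementation takes exponentially many arithmetic operations. A polynomial-time construction with the same inflation would be needed for practical use.

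## References

[1] M. Khajenejad and S. Z. Yong, "$\mathcal H_\infty$-optimal interval observer synthesis for uncertain nonlinear dynamical systems via mixed-monotone decompositions," arXiv:2203.07430, 2022.

[2] L. Yang and N. Ozay, "Tight decomposition functions for mixed monotonicity," *IEEE Conference on Decision and Control*, 2019.

[3] M. Abate, M. Dutreix, and S. Coogan, "Tight decomposition functions for continuous-time mixed-monotone systems with disturbances," *IEEE Control Systems Letters*, 2021.

[4] L. Yang, O. Mickelin, and N. Ozay, "On sufficient conditions for mixed monotonicity," *IEEE Transactions on Automatic Control*, 2019.

[5] M. Khajenejad and S. Z. Yong, "Tight remainder-form decomposition functions with applications to constrained reachability and guaranteed state estimation," *IEEE Transactions on Automatic Control*, 2023.

[6] M. Khajenejad, T. Pati, and S. Z. Yong, "Optimal interval observers for bounded Jacobian nonlinear dynamical systems," arXiv:2410.09279, 2024.

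[7] A. Harapanahalli, S. Jafarpour, and S. Coogan, "Contraction-guided adaptive partitioning for reachability analysis of neural network controlled systems," arXiv:2304.03671, 2023.

[8] N. Holzinger and M. Althoff, "Divide and discard: Fast tightening of guaranteed state bounds for nonlinear systems," arXiv:2604.11336, 2026.

[9] P. Awasthi, M. Jha, M. Molinaro, and S. Raskhodnikova, "Limitations of local filters of Lipschitz and monotone functions," *APPROX-RANDOM*, 2012.

[10] E. Gergatsouli, B. Lucier, and C. Tzamos, "Black-box methods for restoring monotonicity," arXiv:2003.09554, 2020.

[11] R. Raz, "A counterexample to strong parallel repetition," *IEEE Symposium on Foundations of Computer Science*, 2008.

[12] G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson, "Spherical cubes and rounding in high dimensions," *IEEE Symposium on Foundations of Computer Science*, 2008.

[13] E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke, "Privately evaluating untrusted black-box functions," arXiv:2503.19268, 2025.

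[14] L. Lovász, "Submodular functions and convexity," in *Mathematical Programming: The State of the Art*, Springer, 1983.

[15] J. Friedman and N. Linial, "On convex body chasing," *Discrete & Computational Geometry*, 1993.

[16] A. Borodin, N. Linial, and M. Saks, "An optimal on-line algorithm for metrical task system," *Journal of the ACM*, 1992.

[17] M. Bun, J. Ullman, and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," *ACM Symposium on Theory of Computing*, 2014.
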